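# Adversarial Bandits with Stateful Policies and a Shared Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $I$ agents plays an adversarial bandit game for $T$ rounds and sees only the sum of its rewards. Each agent has a controller with $S$ states, and the team competes with the best choice of initial states. For one agent, this is the stateful-policy problem of Feige, Koren and Tennenholtz (2014). Applied to the team, their guarantee needs a horizon doubly exponential in $I$. We determine the minimax regret up to a factor $(\ln\ln T)^5$ when $S^I\ge T$, $\ln S\lesssim \ln T/(\ln\ln T)^2$, and the feedback carries sub-exponential noise with arbitrary dependence across time. Per agent and per round, it is $\tilde\Theta(\min\{1,I\ln S/\ln^{3/2}T\})$. For fixed $S$, therefore, $\exp(\tilde\Theta(I^{2/3}))$ rounds are necessary and sufficient for learning. The upper bound comes from a recursive algorithm that tests groups of agents at many time scales and keeps a separate credit for each group. It also holds for noiseless feedback, where we prove a lower bound that is smaller by a factor $\sqrt{\ln T}$.

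**Index Terms:** adversarial bandits, stateful policies, combinatorial bandits, credit assignment, minimax regret

## I. Introduction

In the adversarial multi-armed bandit problem, a learner repeatedly picks an action and sees only that action's reward. Regret of order $\sqrt T$ is achievable against any finite set of policies whose recommendations are always available [1]. Many policies, however, have an internal state driven by the outcomes of their own actions. A learner that departs from such a policy loses track of its state and can return to it only by guessing.

Feige, Koren and Tennenholtz [2] introduced this problem. For $k$ policies with $S$ states, they proved an upper bound of $O(\sqrt{kS}\,T\ln\ln T/\ln^{1/4}T)$ and a lower bound of $\Omega(T/\ln^{3/2}T)$. The lower bound uses the multi-scale random walk that Dekel et al. [3] devised for bandits with switching costs, a problem whose exact rate was recently found by Gan [4]. The upper bound is vacuous once the number of states exceeds $\sqrt{\ln T}$.

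Much larger state spaces arise when a policy has several components. Consider $I$ delivery vehicles, each routed by a finite-state controller that reacts to the traffic it meets, while the operator records only the total daily revenue. Finite-state controllers [5] and additive team rewards [6] are both standard in cooperative multi-agent learning. Each feature alone is harmless as $I$ grows. If the policies have no state, the problem is a combinatorial bandit and a horizon polynomial in $I$ suffices [7], [8]. If each agent sees its own reward, the agents learn separately and the horizon does not depend on $I$. With both features, the joint controller has $S^I$ states, and the bound of [2] needs $\ln T\gtrsim S^{2I}$. We know of no better guarantee, and of no lower bound superpolynomial in $I$.

In this paper, we show that the required horizon is $\exp(\tilde\Theta(I^{2/3}))$ under noisy feedback. Without noise, it lies between $\exp(\Omega(I^{1/2}))$ and $\exp(\tilde O(I^{2/3}))$. An additive reward thus permits learning long before the joint states could be enumerated, but it does not permit a polynomial horizon.

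The lower bounds adapt known constructions. They use the walk of [3], and the permuted paths and exponential-tailed increments of [2], which also appear in private counting [9]. As in Dong and Tan [10], one walk is shared by all terms of the observed sum; correlated noise plays a similar role in [8].

The main technical contribution is the algorithm. Its analysis shares a variance budget among time scales, as does the local repetition lemma of [2]. Its selection step resembles "go with the winners" [11], and it measures rewards against default actions as in [12]. The new element is a system of credits that lets many groups of agents run such selections concurrently from one scalar signal.

Section II formulates the problem and states the results. Section III proves the lower bounds, and Section IV presents the algorithm. The Appendix proves the two lemmas on which its analysis rests.

## II. Problem Formulation and Main Results

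Write $[n]=\{1,\dots,n\}$ and $L=\ln T$. In regret bounds, a tilde hides powers of $\ln L$.

Each agent $i\in[I]$ has a finite action set and a known *controller* with state set $[S]$, where $S\ge3$. In state $s$, the controller plays $f_i(s)$. After an observation $o$, it moves to state $\psi_i(s,o)$.

Before the game, an oblivious adversary fixes a reward $r_{t,i}(x)\in[0,1]$ and an observation $o_{t,i}(x)$ for every round $t$, agent $i$ and action $x$. In round $t$, the learner chooses actions $X_{t,1},\dots,X_{t,I}$. It sees the observations $o_{t,i}(X_{t,i})$ and the single number
$$Y_t=\sum_{i=1}^I r_{t,i}(X_{t,i})+W_t .$$

We consider two types of feedback.

- Under *noiseless feedback*, $W_t=0$.
- Under *noisy feedback*, the adversary chooses any law for $W_{1:T}$, independent of the learner's randomness, such that
$$\mathbb E\exp(|W_t|/I)\le3\qquad\text{for all }t. \tag{1}$$

Equivalently, under noisy feedback all rewards carry a common shock $W_t/I$ of unit scale. The shocks need not be independent across rounds.

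If a controller is put in some state at some round and then followed, it plays a deterministic action sequence, which we call a *path*. Let $x^s_{1:T,i}$ be the path of agent $i$ from initial state $s$. The regret is
$$\sum_{i=1}^I\max_{s\in[S]}\sum_{t=1}^T r_{t,i}(x^s_{t,i})-\mathbb E\sum_{t=1}^T\sum_{i=1}^I r_{t,i}(X_{t,i}).$$
Fix a maximizing path for each agent and call it the *reference path*. Let $R^*$ and $R_0^*$ be the minimax regret under noisy and noiseless feedback, in the worst case over controllers.

A choice among $k$ controllers is covered by their disjoint union, which has $kS$ states. The model of [2] is the noiseless case with $I=1$ and the observation equal to the reward.

We first state the lower bounds, which hold for all $T\ge2$ and $I\ge 1$.

**Theorem 1.** *Under noisy feedback,*
$$R^*=\Omega\Big(IT\min\Big\{1,\frac{I\ln S}{L^{3/2}}\Big\}\Big).$$

**Theorem 2.** *Under noiseless feedback,*
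$$R_0^*=\Omega\Big(IT\min\Big\{1,\frac{I\ln S}{L^{2}}\Big\}\Big).$$

One algorithm serves for both types of feedback.

**Theorem 3.** *There are absolute constants $c_0,T_0>0$ such that, if $T\ge T_0$ and $\ln S\le c_0L/\ln^2L$, then*
$$R_0^*\le R^*=O\Big(IT\,\frac{I\ln S+L}{L^{3/2}}\,\ln^5L\Big).$$

When $S^I\ge T$, we have $I\ln S\ge L$, so Theorems 1 and 3 match up to $\ln^5L$. Table I compares the bounds in this regime. When $S^I$ is much smaller than $T$ they do not match, although for $I=1$ Theorem 3 still improves the exponent $1/4$ of [2] to $1/2$.

*Table I. Regret per agent and round when $S^I\ge T$. All entries are capped at 1.*

| | noisy feedback | noiseless feedback |
|---|---|---|
| lower bound | $\Omega(I\ln S/L^{3/2})$ | $\Omega(I\ln S/L^{2})$ |
| upper bound | $\tilde O(I\ln S/L^{3/2})$ | $\tilde O(I\ln S/L^{3/2})$ |

Solving for $L$ gives the required horizon.

**Corollary 4.** *Fix a sufficiently small $\delta>0$, suppose that $\ln S\le I$, and let $m=I\ln S$. Then $R^*\le\delta IT$ requires $\ln T=\Omega(m^{2/3})$, and it holds whenever $\ln T\ge C_\delta\, m^{2/3}\ln^4(m+2)$. The inequality $R_0^*\le\delta IT$ requires $\ln T=\Omega(m^{1/2})$.*

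The condition on $S$ in Theorem 3 is met here because $\ln S\le\sqrt m$.

## III. Lower Bound Analysis

By Yao's principle, it suffices to construct a random adversary and consider deterministic learners.

Let $\rho(t)=t-2^a$, where $2^a$ is the largest power of two dividing $t$. Put $w=\lfloor\log_2T\rfloor+1\le3L$. By [3, Lemma 2], iterating $\rho$ leads from any $t\le T$ to $0$ in at most $w$ steps, and
$$|\{s\in[T]:\rho(s)<t\le s\}|\le w\qquad\text{for all }t. \tag{2}$$

Each agent has action set $[S]$. Its controller plays its current state and takes the observation as its next state.

> **Algorithm 1: The random adversary, with parameters $\epsilon,\sigma$**
>
> *Step 1.* Let the maps $o_{t,i}$ be independent uniform permutations of $[S]$. Draw $\chi_1,\dots,\chi_I$ independently and uniformly from $[S]$.
>
> *Step 2.* Set $r_{t,i}(x)=\epsilon$ if $x=x^{\chi_i}_{t,i}$, and $r_{t,i}(x)=0$ otherwise.
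>
> *Step 3.* Set $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$, where the $\xi_t$ are independent with density $p(\xi)=e^{-|\xi|/\sigma}/(2\sigma)$.

Let $Z_{t,i}$ indicate that $X_{t,i}=x^{\chi_i}_{t,i}$. The realized regret is $\epsilon\sum_{t,i}(1-Z_{t,i})$.

**Lemma 5.** *If $\epsilon\le\sigma\ln S/(2w)$, then $\mathbb P(Z_{t,i}=0)\ge1/3$ for every deterministic learner and all $t,i$.*

*Proof.* Say that agent $i$ *deviates* at round $s\ge2$ if $X_{s,i}\ne o_{s-1,i}(X_{s-1,i})$. The indicators evolve as follows.

- Initially, $Z_{1,i}=1$ with probability $1/S$.
- Without a deviation, $Z_{s,i}=Z_{s-1,i}$.
- At a deviation, the agent lands on a uniformly random one of the other $S-1$ paths, since only one value of the permutation $o_{s-1,i}$ has been revealed. So the indicator moves from 1 to 0 surely, and from 0 to 1 with probability $1/(S-1)$.

Fix the transcript of the first $t-1$ rounds. It determines all deviations up to round $t$. Put $N_s=\sum_iZ_{s,i}$ and $N_0=Y_0=0$. The joint density of the transcript and the array $Z=(Z_{s,i})_{s\le t,\,i\in[I]}$ is
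$$S^{-I(t-1)}\,P(Z)\prod_{s<t}p\big(Y_s-Y_{\rho(s)}-\epsilon(N_s-N_{\rho(s)})\big),$$
where $P(Z)$ is the product of the initial and transition probabilities above.

Let $s_0$ be the last deviation of agent $i$ up to round $t$, or $1$ if there is none. Given $Z$ with $Z_{t,i}=1$, define $Z'$ by setting $Z'_{s,i}=0$ for $s_0\le s\le t$ and changing nothing else. This map is injective, and $P(Z)\le P(Z')/(S-2)$.

The increment $N_s-N_{\rho(s)}$ changes only when $\rho(s)<s_0\le s$, and then by one. By (2), the product of densities changes by a factor at most $e^{\epsilon w/\sigma}\le\sqrt S$. Summing over $Z$ and integrating over transcripts gives
$$\mathbb P(Z_{t,i}=1)\le\frac{\sqrt S}{S-2}\,\mathbb P(Z_{t,i}=0)\le2\,\mathbb P(Z_{t,i}=0).\qquad\blacksquare$$

### A. Proof of Theorem 1: Noisy Feedback

Take $\sigma=I/(2\sqrt w)$ and $\epsilon=\min\{1,\sigma\ln S/(2w)\}$. Each $W_t$ is a sum of at most $w$ increments, so
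$$\mathbb Ee^{|W_t|/I}\le2\Big(1-\frac1{4w}\Big)^{-w}\le\frac83 .$$
Thus (1) holds. By Lemma 5, the expected regret is at least $\epsilon IT/3$. $\blacksquare$

### B. Proof of Theorem 2: Noiseless Feedback

Take $\sigma=I/(32w)$ and $\epsilon=\min\{1/4,\sigma\ln S/(2w)\}$. Let $E$ be the event that $|W_t|\le I/4$ for all $t$. Since $\mathbb Ee^{W_t/(2\sigma)}\le(4/3)^w$ and $T\le2^w$,
$$\mathbb P(E^c)\le2\,(8/3)^we^{-4w}\le1/10 .$$

On $E$, add $1/2+W_t/I$ to every reward in round $t$ and use no noise. The rewards lie in $[0,1]$, and the feedback is that of Algorithm 1 plus the constant $I/2$. Outside $E$, set all rewards to zero.

The realized regret under Algorithm 1 never exceeds $\epsilon IT$. Hence the expected regret in the modified game is at least $(1/3-1/10)\epsilon IT$. $\blacksquare$

## IV. Algorithm for Noisy Feedback and Noiseless Feedback

We divide the agents into groups of roughly $L/\ln S$ members and use roughly $L$ nested time scales. At each scale, a group occasionally tries a path supplied by the scale below and tests whether that path improves on its recent performance. If such trials often pass, the group earns more. If they often fail, selecting those that pass raises the probability of supplying the reference path to the next scale.

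The feedback has variance of order $I^2$ in total over all scales, so a typical test has resolution about $I/\sqrt L$. This is the regret per round of each of the roughly $I\ln S/L$ groups.

The difficulty is that a trial by one group changes the feedback, and hence the behavior, of the others. We handle this in two ways. Tests use only rare *probe* blocks, in which the lower scales are switched off. Recent performance is measured by a *credit* kept for each group.

### A. Parameters and Contexts

Let $\eta>0$ be a small absolute constant, fixed in Appendix C. Let $c_0=\eta^2/120$, and let $C_0$ be a large absolute constant. Set
$$\lambda=\frac{c_0L}{\ln^2L},\qquad \alpha=\frac1{\lceil\lambda/\eta^2\rceil},\qquad M=C_0I\ln L,\qquad h=\frac{M\sqrt\alpha}{\eta^2}.$$
Split the agents into $K=\lceil I/G\rceil$ groups of size at most $G=\min\{I,\lfloor\lambda/\ln S\rfloor\}$. Each group has at most $e^\lambda$ joint states.

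We will bound the regret per round by $O(Kh\ln L)$. This is trivial if $h\ge G$, so assume $h<G$. Then $K\le2I/G\le2M/h$, and
$$\begin{gathered}\sqrt\alpha\le\eta,\qquad K\alpha\le\eta,\qquad KG\le2M,\qquad M\alpha\le\eta h,\\ M^2\alpha\le h^2,\qquad\alpha\big(\lambda+\ln(1/\eta)\big)\le\eta .\end{gathered}\tag{3}$$

Let $b_j=2G(1-\alpha/4)^j$, and let $D$ be the first index with $b_D<h$. Since $2G/h\le\alpha^{-1/2}$ and $1/\alpha\le L$,
$$\alpha D\le3\ln(1/\alpha)\le3\ln L. \tag{4}$$

Put $n=\alpha^{-4}$, $N=\alpha^{-9}$ and $\ell_j=(N+2n)^j$. Then $\ln\ell_D\le30\alpha^{-1}\ln^2(1/\alpha)\le L/2$, so $\ell_D\le\sqrt T$.

Fix an arbitrary *default action* for every agent. The *gain* of a group in a round is its total reward minus that of its default actions. Gains lie in $[-G,G]$.

The algorithm clips $Y_t$ to $[-M,M]$. In the analysis, we fix the realization of $W_{1:T}$ and call round $t$ *corrupt* if $|W_t|>M-I$.

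A *context* of level $j$ consists of an interval of $\ell_j$ rounds, a set $A$ of *free* groups, and a path for each remaining group, which that group follows throughout the interval. Its *baseline* in round $t$ is the team reward when all free groups play their defaults, plus $W_t$ if the round is not corrupt.

The baseline lies in $[-M,M]$. When the free groups play their defaults, it equals the clipped feedback except in corrupt rounds. We write $z$ for the mean baseline over the interval and $\theta$ for the fraction of corrupt rounds in it.

### B. The Procedures

Two procedures run in a context of level $j$. Both use fresh randomness.

- $\mathrm{Play}_j$ returns a credit $c^g\in[-G,G]$ for each $g\in A$.
- $\mathrm{Draw}_j(g)$ returns a joint state for group $g\in A$, to be used in the round after the interval.

At level 0, both procedures play the defaults. $\mathrm{Play}_0$ returns zero credits, and $\mathrm{Draw}_0(g)$ returns a uniformly random joint state.

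> **Algorithm 2: $\mathrm{Play}_{j+1}$**
>
> Divide the interval into $N+2n$ blocks of length $\ell_j$. At the beginning of each block $v$, draw its type independently.
>
> - It is a *probe* with probability $\alpha^2$.
> - If $n<v\le n+N$, it is a *start of $g$* with probability $\alpha^5$ for each $g\in A$.
> - Otherwise it is *ordinary*.
>
> A group on trial follows its trial path, is not free in calls to level $j$, and receives its claim $q$ as its block credit $c_v^g$. The other groups of $A$ act as follows.
>
> 1. *Ordinary block.* Run $\mathrm{Play}_j$, which supplies their block credits.
> 2. *Probe.* Play the defaults, with block credits $-G$. Let $P_v$ be $\alpha^{-2}$ times the mean clipped feedback in the block. In blocks of the other types, set $P_v=0$.
> 3. *Start of $g$ at block $u$.* End any running trial of $g$; that trial *fails*. Run $\mathrm{Draw}_j(g)$, with block credits $-G$. Compute
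> $$\hat c=\frac1n\sum_{v=u-n}^{u-1}c_v^g,\qquad \hat z=\frac1n\sum_{v=u-n}^{u-1}P_v,\qquad q=\min\{G,\hat c+b_j/2\}.$$
> Group $g$ now goes on trial from the drawn state, with *claim* $q$, for at most $n$ blocks. The trial ends and *fails* after the first block $u+k$ at which
> $$\sum_{s=1}^k(P_{u+s}-\hat z-q)<-hn. \tag{5}$$
> A trial that completes $n$ blocks without failing *passes*.
>
> For each $g\in A$, return the average $c^g$ of its block credits.

Each group has $J=\alpha^5N=\alpha^{-4}$ trials in expectation.

> **Algorithm 3: $\mathrm{Draw}_{j+1}(g)$**
>
> With probability $\eta$, play the defaults and return a uniformly random joint state. Otherwise, draw $m$ uniformly from $[J]$, toss a fair coin, and run $\mathrm{Play}_{j+1}$.
>
> - On heads, commit to the $m$-th trial of $g$ as soon as its state is drawn.
> - On tails, commit to the $m$-th trial if it passes. If it fails, commit to the next trial of $g$ as soon as its state is drawn.
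>
> After committing, $g$ follows that path to the end of the interval while the other free groups play their defaults. Return the final state of $g$. If no commitment occurs, return any state.

The learner runs $\mathrm{Play}_D$ on consecutive intervals with all groups free. It plays arbitrarily in the fewer than $\sqrt T$ remaining rounds.

### C. Proof of Theorem 3

The first lemma says that the credits are nearly earned. Let $y^g$ be the realized mean gain of group $g$ under $\mathrm{Play}_j$.

**Lemma 6.** *There is an absolute constant $C_1$ such that, in every context of level $j\le D$,*
$$\mathbb E\sum_{g\in A}(c^g-y^g)\le C_1K\alpha\Big(\frac{M^2-z^2}{h}+6j(h+M\theta)\Big).$$

The second says that they approach the reference gain. For $g\in A$, let $y^*$ be the mean gain of its reference path over the interval. Let $\phi$ be the probability that $\mathrm{Draw}_j(g)$ returns the joint state of that path.

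**Lemma 7.** *There is an absolute constant $C_2$ such that, with $\Gamma_j=jG(1+C_2\alpha)^j$, every context of level $j\le D$ and every $g\in A$ satisfy*
$$y^*-\mathbb Ec^g+\alpha b_j\ln\frac1\phi+\eta b_j\frac{z^2+(y^*)^2}{M^2}\le b_j+\Gamma_j\theta . \tag{6}$$

Apply both lemmas at level $D$, and drop the last two terms on the left of (6), which are nonnegative. The expected regret per round on an interval is at most
$$K(h+\Gamma_D\theta)+C_1K\alpha\Big(\frac{M^2}h+6D(h+M\theta)\Big).$$

By (3) and (4), this is $O(Kh\ln L)+IL^{C_3}\theta$. The exponent $C_3$ does not depend on $C_0$ once $T_0$ is large enough that $M\le IL$.

By (1) and Markov's inequality, $\mathbb E\theta\le3e^{1-M/I}\le9L^{-C_0}$. Take $C_0=C_3+1$. The corrupt rounds and the leftover rounds then contribute $O(IT/L)$ in total.

Finally, $K\le1+2I\ln S/\lambda$ and $h=O(I\ln L/\sqrt\lambda)$, so
$$Kh\ln L=O\Big(\frac{I\ln^3L}{\sqrt L}+\frac{I^2\ln S\,\ln^5L}{L^{3/2}}\Big).$$
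This proves the theorem. $\blacksquare$

## V. Conclusion

For teams whose joint state space is at least as large as the horizon, we determined the minimax regret against finite-state controllers under noisy shared feedback, up to a power of $\ln\ln T$. For fixed $S$, learning takes $\exp(\tilde\Theta(I^{2/3}))$ rounds.

Two cases are not settled here. Without noise, our bounds place the exponent of $I$ only between $1/2$ and $2/3$. For $S^I\ll T$, our upper and lower bounds do not match.

## Appendix

The constants in $O(\cdot)$ below are absolute and do not depend on $\eta$.

### A. Estimates for One Level

Fix $j<D$ and a context of level $j+1$. Write $b=b_j$, so that $h\le b\le2G$. A subscript $v$ denotes a mean over block $v$, as in $z_v$ and $\theta_v$. The symbol $\operatorname{avg}_v$ denotes the average over all $N+2n$ blocks. Put $V_z=\operatorname{avg}_v(z_v-z)^2$.

Let $H_v$ be the set of groups whose trial is still running after block $v-1$. Each group lies in $H_v$ with probability at most $n\alpha^5=\alpha$.

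Suppose some groups of $H_v$ are held on their trial paths, and let $z_v'$ be the resulting mean baseline in block $v$. Then $|z_v'-z_v|\le G|H_v|$, so $(z_v')^2\ge z_v^2-2MG|H_v|$. By (3),
$$\operatorname{avg}_v\mathbb E(z_v')^2\ge z^2+V_z-4M^2\alpha . \tag{7}$$

Fix $g\in A$. Let $\mu$ be the law of $\mathrm{Play}_{j+1}$ when $u$ is uniform on the $N$ middle blocks and block $u$ is conditioned to be a start of $g$. For any quantity $f$ attached to a trial,
$$\mathbb E\sum_{\text{trials of }g}f=J\,\mathbb E_\mu f . \tag{8}$$
Block types are independent of the past, so under $\mu$ the blocks before $u$ have their usual law.

Let $\mu^*$ be the same experiment with the state drawn in block $u$ replaced by the reference state. The call to $\mathrm{Draw}_j(g)$ affects later blocks only through the state it returns.

We will also use the following fact. For nonnegative numbers $f_v$, the mean over $u$ of $\frac1n\sum_{0<|v-u|\le n}f_v$ is at most $6\operatorname{avg}_vf_v$.

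Call the trial at $u$ *clean* if no other start, of any group, occurs in blocks $u-2n,\dots,u+n$. Let $y_v$ denote the mean gain of its path in block $v$.

**Lemma 8.** *Under both $\mu$ and $\mu^*$, the trial is clean with probability at least $1-3K\alpha$. Moreover, there is a random variable $\Delta\ge0$ with mean $O(\sqrt{V_z}+M\theta+M\alpha)$ such that, on a clean trial and for every $k$ up to its duration,*
$$\Big|\sum_{s=1}^k(P_{u+s}-\hat z)-\sum_{s=1}^ky_{u+s}\Big|\le n\Delta .$$

*Proof.* The first assertion is a union bound over at most $3n$ blocks.

For $v\ne u$, let $\bar P_v$ be the conditional mean of $P_v$ given the earlier blocks. It equals the mean clipped feedback that a probe in block $v$ would see. The differences $\xi_v=P_v-\bar P_v$ are martingale differences with second moment at most $M^2/\alpha^2$.

Suppose the trial is clean. Then no group is on trial in the $n$ blocks before $u$, so $|\bar P_v-z_v|\le2M\theta_v$ there. While the trial runs, only $g$ is on trial, so $|\bar P_v-z_v-y_v|\le2M\theta_v$. The inequality therefore holds with
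$$n\Delta=\sum_{0<|v-u|\le n}\big(|z_v-z|+2M\theta_v\big)+\Big|\sum_{v=u-n}^{u-1}\xi_v\Big|+\max_{k\le n}\Big|\sum_{s=1}^k\xi_{u+s}\Big|.$$

The first sum has mean $O(n(\sqrt{V_z}+M\theta))$. By Doob's inequality, the other two terms have mean $O(\sqrt n\,M/\alpha)=O(nM\alpha)$. $\blacksquare$

### B. Proof of Lemma 6

At level 0, all credits and gains are zero. Assume the lemma at level $j$.

Consider a trial that lasts $k$ blocks. If it is clean, then (5) did not hold after $k-1$ blocks, and Lemma 8 gives
$$\sum_{s=1}^k(q-y_{u+s})\le hn+n\Delta+2G .$$
If it is not clean, the left side is at most $2Gn$.

Now use (8), Lemma 8, the identity $nJ=\alpha N$ and the bound $GK\alpha=O(h)$. For a suitable $C_1$, the trials of all groups contribute at most
$$C_1K\alpha\big(h+\sqrt{V_z}+M\theta\big)\le C_1K\alpha\big(2h+V_z/h+M\theta\big)$$
to $\mathbb E\sum_g(c^g-y^g)$.

It remains to count the groups that are not on trial. In probes and starts, their credits are $-G$, so their contribution is nonpositive. In ordinary blocks the induction hypothesis applies, and its right side is nonnegative. By (7), these groups contribute at most
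$$C_1K\alpha\Big(\frac{M^2-z^2-V_z+4M^2\alpha}{h}+6j(h+M\theta)\Big).$$

Adding the two bounds cancels $V_z$. Since $4M^2\alpha/h\le4h$, the lemma holds at level $j+1$. $\blacksquare$

### C. Proof of Lemma 7

At level 0, we have $c^g=0$ and $\phi\ge e^{-\lambda}$. The left side of (6) is at most $G+3\eta b_0\le b_0$ when $\eta\le1/6$.

Assume (6) at level $j$. Fix $g$, omit it from the notation, and put
$$\Gamma=\Gamma_j,\qquad V=V_z+\operatorname{avg}_v(y_v^*-y^*)^2,\qquad d=\sqrt V+M\theta+M\alpha .$$

For block $v$, consider the context of level $j$ whose free set is $A\setminus(H_v\setminus\{g\})$. Let $z_v'$ be its mean baseline, $\phi_v$ the success probability of $\mathrm{Draw}_j(g)$, and $\bar c_v$ the expected credit of $g$ under $\mathrm{Play}_j$. All three are determined by the earlier blocks. Define
$$U_v=\alpha b\ln\frac1{\phi_v}+\eta b\frac{(z_v')^2+(y_v^*)^2}{M^2},\qquad s_v=b+\Gamma\theta_v-y_v^*+\bar c_v-U_v .$$
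The induction hypothesis says that $s_v\ge0$. Since $\phi_v\ge\eta e^{-\lambda}$, (3) gives $0\le U_v\le3\eta b$.

Call block $v$ *regular* if it is ordinary and $g\notin H_v$, and let $\mathbf 1_v$ indicate this event. A block fails to be regular with probability at most $3\alpha$. In a regular block,
$$c_v=y_v^*-b-\Gamma\theta_v+U_v+s_v+\zeta_v, \tag{9}$$
where $\zeta_v=\mathbf 1_v(c_v-\bar c_v)$ is a martingale difference bounded by $2G$. Finally, let
$$\bar s=\operatorname{avg}_v\mathbb E[\mathbf 1_vs_v],\qquad \Lambda=\mathbb E_\mu\ln\frac1{\phi_u},\qquad F=\mu(\text{fail}),\qquad F^*=\mu^*(\text{fail}).$$

*Step 1: The claim.* Let $Q=\hat c-(y^*-b)$. In regular blocks use (9), and in the others use $|c_v-y^*+b|\le4G$. The average of $n$ consecutive $\zeta_v$ has mean absolute value at most $2G/\sqrt n$. Since $U_v$ and $s_v$ are nonnegative,
$$\mathbb E_\mu Q^+=O(d+\eta b+\bar s),\qquad \mathbb E_\mu Q^-=O(d+\Gamma\theta). \tag{10}$$
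The law of $Q$ is the same under $\mu^*$.

*Step 2: Passing trials raise the credit.* Since $G\ge y^*$, a block in which $g$ is on trial has credit
$$q\ge y_v^*-b+\frac b2-Q^--|y_v^*-y^*| .$$
By (8), the expected number of such blocks is at least $nJ(1-F)=\alpha N(1-F)$.

A block that is neither regular nor part of a trial of $g$ is a probe or a start. This has probability at most $2\alpha^2$, and the credit is then at least $y_v^*-b-2G$.

Average the three cases, using (8)–(10). Removing the indicator from $\mathbf 1_vU_v$ costs $O(\alpha\eta b)$, as does replacing $N/(N+2n)$ by 1. We obtain
$$\begin{aligned}\mathbb Ec\ge{}& y^*-b-\Gamma\theta+\bar s+\operatorname{avg}_v\mathbb EU_v+\frac{\alpha b}2(1-F)\\&-O\big(\alpha(\eta b+d+\Gamma\theta)\big).\end{aligned} \tag{11}$$
By (7),
$$\operatorname{avg}_v\mathbb EU_v\ge\alpha b\Lambda+\eta b\frac{z^2+(y^*)^2+V}{M^2}-O(\alpha\eta b). \tag{12}$$

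*Step 3: The reference path rarely fails.* Consider a clean trial on the reference path with $Q\le b/2$. Its claim satisfies $q\le y^*$. By Lemma 8, (5) can then hold only if
$$\Delta+\frac1n\sum_{s=1}^n|y_{u+s}^*-y^*|>h .$$
Markov's inequality, (3), (10) and $b\ge h$ give
$$F^*=O\big(\eta+d/h+\bar s/b\big). \tag{13}$$

*Step 4: Failing trials improve the draw.* Let $B_m$ indicate that the $m$-th trial of $g$ starts from the reference state, and let $F_m$ indicate that it fails. Both are zero if there is no such trial, and $F_0=0$. Algorithm 3 agrees with Algorithm 2 until it commits, so
$$\phi\ge\frac{1-\eta}J\sum_{m=1}^J\mathbb E\Big[B_m\Big(1-\frac{F_m}2+\frac{F_{m-1}}2\Big)\Big].$$

Condition on the blocks before $u$ and on block $u$ being a start of $g$. The index $m$ of this trial and the value $F_{m-1}$ are then determined. Let $\delta_u$ be the conditional probability that the trial fails if it starts from the reference state, so that $\mathbb E_\mu\delta_u=F^*$. By (8),
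$$\phi\ge(1-\eta)\,\mathbb E_\mu\big[\mathbf 1\{m\le J\}\,\Xi\big],\qquad \Xi=\phi_u\Big(1-\frac{\delta_u}2+\frac{F_{m-1}}2\Big).$$

The number of trials of $g$ is binomial with mean $J$, so $\mu(m>J)\le J^{-1/2}=\alpha^2$. Also $|\ln\Xi|\le2\eta/\alpha$ by (3). Jensen's inequality, applied conditionally on $m\le J$, therefore gives
$$\ln\phi\ge\mathbb E_\mu\ln\Xi-O(\eta).$$

For $f\in\{0,1\}$ and $\delta\in[0,1]$, we have $\ln(1-\delta/2+f/2)\ge0.4f-\delta$. Moreover, $\mathbb E_\mu F_{m-1}\ge F-1/J$. Hence
$$\ln\frac1\phi\le\Lambda-0.4F+F^*+O(\eta). \tag{14}$$

*Step 5: Combining the bounds.* Let $\Phi$ be the left side of (6) at level $j+1$, with $b$ in place of the smaller $b_{j+1}$. Substitute (11)–(14). The terms in $\Lambda$ cancel, and $\frac12(1-F)+0.4F\ge0.4$. Thus
$$\begin{aligned}\Phi\le{}& b-0.4\alpha b+\Gamma\theta-\bar s-\eta b\frac V{M^2}\\&+O\Big(\alpha\eta b+\alpha b\frac dh+\alpha\bar s+\alpha\Gamma\theta\Big).\end{aligned}$$

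Using $\sqrt V/h\le\eta+V/(\eta h^2)$, the definition of $h$ and (3),
$$\alpha b\frac dh\le2\alpha\eta b+\eta^3b\frac V{M^2}+\eta^2\sqrt\alpha\,b\,\theta .$$

Now fix $\eta$ small enough, and recall that $\alpha\le\eta^2$. The terms in $V$ and the terms in $\bar s$ then have nonpositive totals. The terms $O(\alpha\eta b)$ total at most $0.15\alpha b$, and $O(\eta^2\sqrt\alpha\,b)\le G$. For an absolute constant $C_2$, it follows that
$$\Phi\le(1-\alpha/4)b+\big((1+C_2\alpha)\Gamma+G\big)\theta\le b_{j+1}+\Gamma_{j+1}\theta .$$
Replacing $b$ by $b_{j+1}$ in $\Phi$ can only decrease it. This proves (6) at level $j+1$. $\blacksquare$
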